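# SPECTRAL PRIORS REPLACE CONVEXITY: A SHARP THRESHOLD FOR PROXIMAL-MUON LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal-MUON Langevin Dynamics (PMLD) samples an $m\times n$ weight matrix under a prior that penalizes singular values above a radius $R$. Its existing finite-time guarantee requires a strongly convex base potential. We show that the prior can replace this assumption, although it is flat on the entire spectral ball. With $N=\max\{m,n\}$ and a sufficiently stiff penalty, the posterior satisfies a log-Sobolev inequality with constant of order $N/R^2$ for every $L$-smooth base potential with $L\le cN/R^2$, convex or not. PMLD then converges in polynomial time, where general nonconvex bounds can be exponential in the number of parameters. The threshold is sharp up to a constant: at $L=CN/R^2$, every first-order sampler needs exponentially many queries.

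## 1 INTRODUCTION

Spectral-norm control of weight matrices is central to the geometry of MUON. Anonymous (2026) carries this control into Bayesian learning by adding the Moreau envelope of a spectral-norm ball to a base potential $U$. PMLD is the unadjusted Langevin algorithm for the resulting posterior, and APMLD is the same chain with a MUON initialization. The main sampling theorem of that paper (Proposition 4.3 and Theorem F.1) assumes that $U$ is $M$-strongly convex. There the prior only increases the smoothness constant. All mixing comes from $M$, so nonconvex likelihoods are excluded.

A Gaussian prior of precision $\lambda$ compensates for any negative curvature smaller than $\lambda$. Can a spectral prior do the same? Adding Hessians gives nothing, because the Hessian of the penalty vanishes inside the ball. General nonconvex theory uses only the Frobenius diameter of the ball. It gives bounds of order $\exp(O(LrR^2))$, where $r=\min\{m,n\}$, and these are polynomial only when $L\lesssim\log d/(rR^2)$, where $d=mn$.

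We show that the correct threshold is $L\asymp N/R^2$, which is larger by a factor of $d/\log d$. More precisely, the prior with envelope parameter $\gamma$ acts like a Gaussian prior of precision

$$\lambda_\gamma:=\Big(\frac{R^2}{N}+\gamma+\frac{\gamma^2\|\nabla U(0)\|_F^2}{N^2}\Big)^{-1}. \tag{1}$$

Table 1 compares the resulting guarantee with earlier ones.

**Table 1:** Guarantees for the spectral Moreau posterior at total variation accuracy $\varepsilon$. Here $L_\gamma=L+1/\gamma$.

| Result | Condition on $U$ | Complexity |
|---|---|---|
| PMLD/APMLD (Anonymous, 2026) | $M>0$ | $\widetilde O((L_\gamma/M)^2d\varepsilon^{-2})$ |
| Composite sampler (Liu & Chewi, 2026) | $M>0$; restricted Gaussian oracle | $\widetilde O((L/M)\sqrt d)$ |
| Nonconvex Langevin theory (Cheng et al., 2018; Ma et al., 2019) | $L\le1/(4\gamma)$ | $e^{O(LrR^2)}$ times a polynomial |
| **PMLD/APMLD (Theorem 4.2)** | $L\le c_0\lambda_\gamma$; no convexity | $\widetilde O((L_\gamma/\lambda_\gamma)^2d\varepsilon^{-2})$ |
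| **Any algorithm (Proposition 4.3)** | $L\le C_0\lambda_\gamma$ | at least $2^d$ queries for $\varepsilon=1/4$ |

The contributions are the following.

- **Isoperimetry from the prior.** We prove a log-Sobolev inequality with constant of order $\lambda_\gamma$ for nonconvex spectral posteriors (Theorem 4.1). For the hard prior, the gradient of $U$ may be arbitrarily large.
- **Finite-time sampling without convexity.** The PMLD and APMLD guarantee holds with $M$ replaced by $\max\{M,c_0\lambda_\gamma\}$, where $M$ may be negative (Theorem 4.2).
- **Sharpness.** The rate and the threshold are both optimal up to universal constants (Proposition 4.3).

## 2 RELATED WORK

**Langevin and composite sampling.** Vempala & Wibisono (2019) bound the error of the unadjusted Langevin algorithm under a log-Sobolev inequality, and we use their estimate. Recent work improves the complexity of Langevin discretizations (Pedrotti & Whalley, 2026; Xin & Zhang, 2026), composite sampling (Liu & Chewi, 2026), and smooth sampling (Chen et al., 2026; Yuan et al., 2026; OpenAI, 2026). These rates take strong convexity or an isoperimetric constant as an input. Our result supplies that input for spectral posteriors.

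**Nonconvex targets.** Reflection coupling and bounded perturbation arguments handle potentials that are strongly convex outside a bounded region (Eberle, 2016; Cheng et al., 2018; Ma et al., 2019). Lamperski (2021) treats compact convex constraints. These bounds are exponential in the smoothness times the squared diameter, which is of order $d$ at our threshold. Our lower bound adapts the standard hidden-well construction, as used by Ma et al. (2019), to the spectral ball.

**Curvature from constraints.** The uniform law on the spectral ball is a block of a Haar orthogonal matrix. Applying the Bakry–Émery criterion on the group handles the hard prior if both $L$ and $\sup\|\nabla U\|_2/R$ are small relative to $N/R^2$. We remove the gradient condition and also treat soft priors. Bauerschmidt & Bodineau (2019) allow arbitrary external fields for spins on spheres, with quadratic interactions. Radke & Vritsiou (2020) prove thin-shell estimates for the uniform law on the spectral ball.

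**Proof techniques.** Extracting curvature from the second-derivative and boundary terms of Bochner's formula is an established idea (Kolesnikov & Milman, 2017; Arnaudon et al., 2018). The new step here is the choice of test fields, built from a resolvent of the matrix $\nabla U$. The passage from variance to entropy combines ideas of Bobkov & Ledoux (1997), Bobkov & Götze (1999), Lasry & Lions (1986), and Otto & Villani (2000). Gozlan et al. (2011) give a related reduction to semiconvex test functions.

## 3 BACKGROUND AND PROBLEM SETUP

**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with the Frobenius inner product. We write $d=mn$, $N=\max\{m,n\}$, $r=\min\{m,n\}$, and $\mathcal B_R=\{W:\|W\|_2\le R\}$ for $R>0$. The vectors $e_i$ are standard basis vectors.

**Target and algorithm.** For $\gamma>0$, let

$$G_\gamma(W)=\frac1{2\gamma}\sum_{j=1}^r(\sigma_j(W)-R)_+^2,\qquad V=U+G_\gamma,\qquad \pi_\gamma\propto e^{-V}.$$

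The hard posterior is $\pi_0\propto e^{-U}\mathbf 1_{\mathcal B_R}$. For $\gamma>0$, PMLD and the sampling phase of APMLD iterate

$$W_{k+1}=W_k-\eta\nabla V(W_k)+\sqrt{2\eta}\,\xi_{k+1},\qquad \xi_{k+1}\sim\mathcal N(0,I_d). \tag{2}$$

Each step uses one gradient of $U$ and one SVD.

**Curvature parameters.** Throughout, $\nabla U$ is $L$-Lipschitz and $\nabla^2U\succeq MI$ almost everywhere. The constant $M\in[-L,L]$ may be negative. The *averaged smoothness* $\overline L$ is the least number such that, almost everywhere and for all unit vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$,

$$\sum_{i=1}^m\|\nabla^2U[e_ib^\top]\|_F^2\le N\overline L^2,\qquad \sum_{j=1}^n\|\nabla^2U[ae_j^\top]\|_F^2\le N\overline L^2. \tag{3}$$

It is subadditive in $U$, and $\overline L\le L$. It can be much smaller than $L$. For example, if $m=n$ and $U(W)=L(\operatorname{tr}W)^2/(2n)$, then $\overline L=L/\sqrt d$.

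**Functional inequalities.** A measure $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if, for all probability measures $\mu$,

$$\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathcal I(\mu\|\pi),\qquad \mathcal I(\mu\|\pi)=\mathbb E_\mu\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|_F^2.$$

This implies $\operatorname{Var}_\pi f\le\alpha^{-1}\mathbb E_\pi\|\nabla f\|_F^2$. It holds whenever the potential is $\alpha$-strongly convex (Bakry et al., 2014, Chapter 5).

## 4 MAIN RESULTS

We first quantify the mixing supplied by the prior, then derive the sampling guarantee, and finally show that the range cannot be enlarged. Below, $c_0>0$ is a universal constant. The proof gives $c_0=10^{-11}$, which we have not optimized.

### 4.1 ISOPERIMETRY FROM THE SPECTRAL PRIOR

**Assumption 4.1** (Curvature below the prior precision). With $\lambda_\gamma$ as in (1), $\max\{-M,\overline L\}\le c_0\lambda_\gamma$.

Every $U$ with $L\le c_0\lambda_\gamma$ satisfies this assumption.

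**Theorem 4.1** (Spectral log-Sobolev inequality). *Let $R>0$ and $\gamma\ge0$. Under Assumption 4.1, $\pi_\gamma$ is a probability measure and satisfies $\mathrm{LSI}(c_0\lambda_\gamma)$. In particular, the hard posterior satisfies $\mathrm{LSI}(c_0N/R^2)$ for every $U$ with $L\le c_0N/R^2$.*

The proof shows that the curvature of the penalty, although it vanishes inside the ball, is of order $\lambda_\gamma$ on average against every slowly varying vector field. We split such a field according to the singular values of $\nabla U$. In directions where the likelihood force is large, the penalty must balance it. In directions where it is small, the penalty must balance the outward pressure of $N$ noise coordinates. Appendix B turns both statements into integration-by-parts estimates.

### 4.2 FINITE-TIME SAMPLING ERROR

Define

$$\alpha=\begin{cases}\max\{M,c_0\lambda_\gamma\},&\text{if Assumption 4.1 holds},\\ M,&\text{otherwise}.\end{cases}$$

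**Theorem 4.2** (PMLD and APMLD without convexity). *Let $\gamma>0$ and suppose $\alpha>0$. Let $\nu_k$ be the law of (2), initialized from $\nu_0=\mathcal N(\widehat W,L_\gamma^{-1}I_d)$ for any deterministic matrix $\widehat W$. Put*

$$H_0=\frac{\|\nabla V(\widehat W)\|_F^2+4dL_\gamma}{\alpha}.$$

*For $0<\eta\le\alpha/(4L_\gamma^2)$ and every $k\ge0$,*

$$2\|\nu_k-\pi_\gamma\|_{\rm TV}^2\le\mathrm{KL}(\nu_k\|\pi_\gamma)\le\underbrace{H_0e^{-\alpha\eta k}}_{\text{mixing}}+\underbrace{8\eta dL_\gamma^2/\alpha}_{\text{discretization}}.$$

*For $0<\varepsilon<1$, the choice $\eta=\alpha\varepsilon^2/(8dL_\gamma^2)$ gives $\|\nu_k-\pi_\gamma\|_{\rm TV}\le\varepsilon$ after*

$$k=\Big\lceil 8\Big(\frac{L_\gamma}{\alpha}\Big)^2\frac d{\varepsilon^2}\log\frac{H_0}{\varepsilon^2}\Big\rceil$$

*iterations.*

Taking $\widehat W$ to be the iterate selected by the MUON phase gives the guarantee for APMLD.

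The theorem covers every spectral Moreau target covered by Theorem F.1 of Anonymous (2026). Under Assumption 4.1, it improves the leading factor of that bound by $(c_0\lambda_\gamma/M)^2$ when $0<M<c_0\lambda_\gamma$. It also remains valid for $M\le0$, where that theorem does not apply. When $\alpha=M$, the statement is already known from Vempala & Wibisono (2019), and we claim no new rate.

Theorem 4.1 concerns the target alone. It can therefore also be combined with high-accuracy samplers that assume a log-Sobolev inequality, such as those of Liu & Chewi (2026) and Chen et al. (2026).

### 4.3 SHARPNESS

**Proposition 4.3** (Optimality of the rate and threshold). *There is a universal constant $C_0$ such that the following hold for all $m,n\ge1$, $R>0$, and $\gamma\ge0$, with $\lambda=(R^2/N+\gamma)^{-1}$.*

1. *If $U=0$ and $\pi_\gamma$ satisfies $\mathrm{LSI}(a)$, then $a\le C_0\lambda$.*
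2. *Suppose a randomized algorithm makes at most $k$ queries to $(U,\nabla U)$. If it samples $\pi_\gamma$ within total variation $1/4$ for every bounded $U$ with $\nabla U(0)=0$ and $L\le C_0\lambda$, then $k\ge2^d$.*
3. *For $\gamma=0$, there is a convex quadratic $U$ with $L\le144\lambda$ for which $\mathrm{LSI}(a)$ forces $a\le48/(rR^2)$.*

In each case $\lambda=\lambda_\gamma$. Part 2 allows unlimited computation with the prior. Part 3 shows that a lower bound on the Hessian alone is not enough for Theorem 4.1: a convex likelihood just above the threshold can lose a factor of order $d$.

## 5 A BAYESIAN SINGLE-LAYER MODEL

Let $m=n=N$ and consider $S$ observations with potential

$$U(W)=\sum_{s=1}^S\ell_s(Wx_s).$$

Each loss $\ell_s:\mathbb R^N\to\mathbb R$ may include a smooth activation and a fixed readout. We assume only that $\nabla\ell_s$ is $1$-Lipschitz and $\|\nabla\ell_s(0)\|_2\le1$.

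**Corollary 5.1.** *Let $R=1$ and $0\le\gamma\le1/N$. Suppose $\|\sum_sx_sx_s^\top\|_2\le5S/N$ and $S\le c_0d/15$. Then $\pi_\gamma$ satisfies $\mathrm{LSI}(c_0N/3)$. For $\gamma=1/N$, PMLD with $\widehat W=0$ reaches accuracy $\varepsilon$ in $O(d\varepsilon^{-2}\log(2d/\varepsilon))$ iterations.*

The design condition holds with high probability for $S\ge N$ independent uniform unit vectors. The number of observations may thus be a constant fraction of the number of parameters, with arbitrary nonconvex losses. In this setting, the diameter-based bounds in Table 1 are exponential in $S$.

## 6 CONCLUSION

The spectral prior contributes an effective precision of order $\lambda_\gamma$. Below this curvature scale, PMLD and APMLD converge in polynomial time without convexity. A constant factor above it, no first-order sampler does. Our analysis covers one matrix block, has a small universal constant, and retains the usual dependence of the Euler step on $1/\gamma$. Improving these points would bring the guarantee closer to practical multilayer models.

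## APPENDIX

Appendix A fixes a normalization and records two preliminary estimates. Appendix B proves the averaged curvature bound and a Poincaré inequality. Appendix C proves Theorem 4.1. Appendix D proves Theorem 4.2 and Corollary 5.1, and Appendix E proves Proposition 4.3.

## A NORMALIZATION AND PRELIMINARY ESTIMATES

By transposition, assume $m\ge n$, so that $N=m$. We write $|\cdot|$ for the Euclidean norm of all entries of a vector, matrix, or derivative array, and $\partial_{ij}=\partial/\partial X_{ij}$.

Substitute $W=\rho X$ with $\rho^2=m/\lambda_\gamma$. This replaces $(R,\gamma)$ by $(R/\rho,\gamma/\rho^2)$ and multiplies gradients by $\rho$. It multiplies Hessians, log-Sobolev constants, and $\lambda_\gamma$ by $\rho^2$. In the new units,

$$\lambda_\gamma=m,\qquad R\le1,\qquad \gamma\le1/m,\qquad \gamma|\nabla U(0)|\le\sqrt m. \tag{4}$$

Fix $\zeta=10^{-4}$ and $\delta=\zeta^2/2$. Since we will also perturb $U$, we work under the condition

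$$R\le1,\quad 0<\gamma\le1/m,\quad \nabla U\text{ Lipschitz},\quad \nabla^2U\succeq-\delta mI,\quad \overline L\le\delta m, \tag{H}$$

and track $z:=\gamma|\nabla U(0)|$ separately. Expectations are under $\pi\propto e^{-V}$ unless stated otherwise.

For an SVD $X=\sum_{j=1}^n\sigma_ju_jv_j^\top$, define

$$a_j=\gamma^{-1}(1-R/\sigma_j)_+,\qquad A(X)=\sum_ja_jv_jv_j^\top\succeq0,$$

with $a_j=0$ if $\sigma_j=0$. Then $\nabla G_\gamma=XA$. Under (H),

$$\sigma_j\ge2\ \Longrightarrow\ a_j\ge m/2,\qquad\text{and hence}\qquad \sigma_j^2\le4+2\sigma_j^2a_j/m. \tag{5}$$

**Lemma A.1** (Curvature of the penalty). *For almost every $X$ and every matrix $E$, $\nabla^2G_\gamma(X)[E,E]\ge\operatorname{tr}(EAE^\top)$.*

*Proof.* We have $G_\gamma(X)=\operatorname{tr}h(X^\top X)$ with $h(s)=(\sqrt s-R)_+^2/(2\gamma)$. The derivative $h'$ is nondecreasing. Hence $\operatorname{tr}h$ is convex on positive semidefinite matrices, and its gradient at $X^\top X$ is $A/2$. Therefore

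$$G_\gamma(X+E)-G_\gamma(X)\ge\langle XA,E\rangle+\tfrac12\operatorname{tr}(EAE^\top).$$

Compare second-order terms at any point where $\nabla G_\gamma$ is differentiable. ∎

**Lemma A.2** (Second moments). *Under (H), $e^{-V}$ has Gaussian tails and*

$$\mathbb E|X|^2\le2(\sqrt m+z)^2+2m. \tag{6}$$

*For every smooth compactly supported vector field $b$,*

$$\mathbb E|X|^2|b|^2\le4\{(\sqrt m+z)^2+m\}\,\mathbb E|b|^2+16\gamma^2\,\mathbb E|\nabla b|^2. \tag{7}$$

*Proof.* We have $\sigma(\sigma-R)_+\ge\sigma^2-\sigma$ and $\sum_j\sigma_j\le\sqrt m|X|$. Also $\gamma\langle X,\nabla U(X)\rangle\ge-z|X|-\delta|X|^2$. Together these give

$$\gamma\langle X,\nabla V\rangle\ge\tfrac34|X|^2-(\sqrt m+z)|X|\ge\tfrac12|X|^2-(\sqrt m+z)^2.$$

Integrating along rays gives Gaussian tails. Consequently,

$$\mathbb E\langle Z,\nabla U+XA\rangle=\mathbb E\operatorname{div}Z \tag{8}$$

holds for $Z=X$ and for every compactly supported Lipschitz matrix field $Z$. Taking $Z=X$ and using $\gamma d\le m$ proves (6). Taking $Z=|b|^2X$ gives

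$$\tfrac12\mathbb E|X|^2|b|^2\le\{(\sqrt m+z)^2+m\}\mathbb E|b|^2+2\gamma\,\mathbb E|X||b||\nabla b|.$$

The last term is at most $\frac14\mathbb E|X|^2|b|^2+4\gamma^2\mathbb E|\nabla b|^2$, which proves (7). ∎

## B AVERAGED CURVATURE AND THE POINCARÉ INEQUALITY

**Proposition B.1** (Averaged curvature). *Assume (H) and $z\le2\sqrt m$. Every smooth compactly supported $b:\mathbb R^{m\times n}\to\mathbb R^n$ satisfies*

$$\mathbb E|\nabla b|^2+\mathbb E\langle b,Ab\rangle\ge\zeta^2m\,\mathbb E|b|^2.$$

*Proof.* Suppose the inequality fails, and normalize $\mathbb E|b|^2=1$. Using (7) for the last bound, we have

$$\mathbb E|\nabla b|^2\le\zeta^2m,\qquad \mathbb E\langle b,Ab\rangle\le\zeta^2m,\qquad \mathbb E|X|^2|b|^2\le49m. \tag{9}$$

*Step 1: split the field.* Put $\tau=1/112$ and define, pointwise in $X$,

$$D=\frac{\nabla U(X)}{\tau m},\qquad q=(I+D^\top D)^{-1}b\in\mathbb R^n,\qquad p=Dq\in\mathbb R^m.$$

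The fields $p,q$ are Lipschitz with compact support. They satisfy $|D^\top p|\le|b|$ and

$$\begin{pmatrix}I&-D\\D^\top&I\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix}=\begin{pmatrix}0\\b\end{pmatrix}.$$

In particular $b=q+D^\top p$, so

$$1=\mathbb E\langle p,Db\rangle+\mathbb E\langle q,b\rangle. \tag{10}$$

We will show that the two terms on the right sum to less than one.

The block matrix is the identity plus a skew-symmetric matrix, so its inverse has operator norm at most one. This gives $|p|^2+|q|^2\le|b|^2$. The derivatives $(\partial_{ij}p,\partial_{ij}q)$ solve the same system with right side

$$\big((\partial_{ij}D)q,\ \partial_{ij}b-(\partial_{ij}D)^\top p\big).$$

By symmetry of the Hessian and (3),

$$\sum_{i,j}|(\partial_{ij}D)q|^2=\frac1{(\tau m)^2}\sum_k|\nabla^2U[e_kq^\top]|^2\le m(\delta/\tau)^2|q|^2.$$

The second inequality in (3) gives the same bound for $(\partial_{ij}D)^\top p$, with $|p|^2$ in place of $|q|^2$. Since $\delta\le\tau\zeta$, we obtain $(|\nabla p|^2+|\nabla q|^2)^{1/2}\le|\nabla b|+\zeta\sqrt m|b|$. Hence

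$$\mathbb E|\nabla p|^2+\mathbb E|\nabla q|^2\le4\zeta^2m. \tag{11}$$

*Step 2: bound the penalty on $p$ and $q$.* Define the finite quantities

$$P=\mathbb E\sum_j\sigma_j^2a_j\langle u_j,p\rangle^2,\qquad Q=\mathbb E\sum_j\sigma_j^2a_j\langle v_j,q\rangle^2.$$

We claim that $P,Q\le2m$. Apply (8) with $Z=pp^\top X$. Then $\mathbb E\langle Z,XA\rangle=P$ and

$$|\langle Z,\nabla U\rangle|=\tau m|\langle X^\top p,D^\top p\rangle|\le\tau m|X^\top p||b|.$$

By the product rule and Cauchy–Schwarz,

$$\begin{aligned}\operatorname{div}Z&=n|p|^2+\sum_{i,j}(\partial_{ij}p_i)(X^\top p)_j+\sum_{i,j,k}p_i(\partial_{ij}p_k)X_{kj}\\&\le m|b|^2+\sqrt m\,|\nabla p||X^\top p|+|X||b||\nabla p|.\end{aligned}$$

By (5), $(\mathbb E|X^\top p|^2)^{1/2}\le2+\sqrt{2P/m}$. Combining these bounds with (9) and (11) gives

$$P/m\le1+(2\zeta+\tau)\big(2+\sqrt{2P/m}\big)+14\zeta,$$

which forces $P\le2m$.

For $Q$, take $Z=Xqq^\top$. Then $\mathbb E\langle Z,XA\rangle=Q$ and $|\langle Z,\nabla U\rangle|=\tau m|\langle Xq,p\rangle|\le\tau m|Xq||b|$. Moreover,

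$$\begin{aligned}\operatorname{div}Z&=m|q|^2+\sum_{i,j}(Xq)_i\partial_{ij}q_j+\sum_{i,j,k}X_{ik}(\partial_{ij}q_k)q_j\\&\le m|b|^2+\sqrt m\,|\nabla q||Xq|+|X||b||\nabla q|.\end{aligned}$$

Thus $Q$ satisfies the same inequality as $P$, and $Q\le2m$.

*Step 3: the large-force part.* Apply (8) with $Z=pb^\top$:

$$\tau m\,\mathbb E\langle p,Db\rangle=\mathbb E\operatorname{div}Z-\mathbb E\langle X^\top p,Ab\rangle.$$

We have $|\operatorname{div}Z|\le\sqrt m(|\nabla p||b|+|p||\nabla b|)$, whose expectation is at most $3\zeta m$. Cauchy–Schwarz for the positive semidefinite form $A$ gives

$$|\mathbb E\langle X^\top p,Ab\rangle|\le\sqrt{P\,\mathbb E\langle b,Ab\rangle}\le2\zeta m.$$

Therefore

$$\mathbb E\langle p,Db\rangle\le5\zeta/\tau<0.06. \tag{12}$$

*Step 4: the small-force part.* Put $K=28$. Let $Y=\sum_j\min\{\sigma_j,K\}u_jv_j^\top$ be the projection of $X$ onto $\mathcal B_K$. Almost everywhere, $\mathcal H=I-\nabla Y$ is the Hessian of $\frac12\operatorname{dist}^2(\cdot,\mathcal B_K)$. It is therefore symmetric with operator norm at most one.

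Let $\Pi_L$ and $\Pi_R$ project onto the left and right singular vectors with $\sigma_j\ge K$. If $\Pi_LE=0$ and $E\Pi_R=0$, then $Y(X+tE)=Y(X)+tE$ for small $t$, so $\mathcal H[E]=0$. Subtracting $(I-\Pi_L)E(I-\Pi_R)$ from a general $E$ shows that

$$|\mathcal H[E]|^2\le|\Pi_LE|^2+|E\Pi_R|^2.$$

Since $\operatorname{rank}\Pi_L\le|X|^2/K^2$, (5) yields

$$\sum_i|\mathcal H[e_ib^\top]|^2\le\frac{|X|^2|b|^2}{K^2}+m|\Pi_Rb|^2\le\frac{|X|^2|b|^2}{K^2}+2\langle b,Ab\rangle. \tag{13}$$

Now take $Z=Ybq^\top$. Its divergence is

$$\operatorname{div}Z=m\langle b,q\rangle-\sum_i\langle\mathcal H[e_ib^\top],e_iq^\top\rangle+\sum_{i,j,k}Y_{ik}(\partial_{ij}b_k)q_j+\sum_{i,j}(Yb)_i\partial_{ij}q_j.$$

By (9), (13), and $\sum_i|e_iq^\top|^2\le m|b|^2$, the sum involving $\mathcal H$ has expected absolute value at most $m(7/K+2\zeta)$. The last two sums are together bounded in absolute value by $K\sqrt m\,|b|(|\nabla b|+|\nabla q|)$, whose expectation is at most $3K\zeta m$.

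On the other side of (8),

$$|\mathbb E\langle Z,\nabla U\rangle|=\tau m|\mathbb E\langle Yb,p\rangle|\le K\tau m,$$

and

$$|\mathbb E\langle Z,XA\rangle|\le K\,\mathbb E\sum_j\sigma_ja_j|\langle v_j,b\rangle\langle v_j,q\rangle|\le K\sqrt{Q\,\mathbb E\langle b,Ab\rangle}\le2K\zeta m.$$

It follows that

$$\mathbb E\langle q,b\rangle\le7/K+K\tau+(5K+2)\zeta<0.52. \tag{14}$$

Inequalities (12) and (14) contradict (10). ∎

**Corollary B.2** (Poincaré inequality). *Assume (H) and $z\le2\sqrt m$, and put $\beta=1/(\delta m)$. Then $\operatorname{Var}f\le\beta\,\mathbb E|\nabla f|^2$ for every locally Lipschitz $f\in L^2(\pi)$.*

*Proof.* Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$ and $u\in C_c^\infty$. Since $\nabla V$ is Lipschitz, two integrations by parts give Bochner's identity

$$\mathbb E(\mathcal Lu)^2=\mathbb E|\nabla^2u|^2+\mathbb E\,\nabla^2V[\nabla u,\nabla u].$$

Apply Proposition B.1 to each row of $\nabla u$ and sum. With Lemma A.1 and (H), this gives

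$$\mathbb E(\mathcal Lu)^2\ge(\zeta^2-\delta)m\,\mathbb E|\nabla u|^2=\beta^{-1}\mathbb E|\nabla u|^2.$$

Hence

$$|\mathbb Ef\mathcal Lu|=|\mathbb E\langle\nabla f,\nabla u\rangle|\le(\beta\,\mathbb E|\nabla f|^2)^{1/2}\|\mathcal Lu\|_{L^2(\pi)}.$$

It remains to check that $\mathcal L(C_c^\infty)$ is dense among mean-zero functions in $L^2(\pi)$. If $h$ is orthogonal to this set, then $w=he^{-V}$ solves $\Delta w=-\operatorname{div}(w\nabla V)$ in distributions. Elliptic regularity gives $h\in H^1_{\rm loc}$. Testing the equation against $\chi^2h$ for a cutoff $\chi$ gives $\mathbb E\chi^2|\nabla h|^2\le4\mathbb Eh^2|\nabla\chi|^2$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $h$ is constant. ∎

## C PROOF OF THEOREM 4.1

Corollary B.2 also applies to smooth perturbations of $U$. This stability lets us pass from variance to entropy.

**Lemma C.1** (Exponential moments). *Assume (4), $\gamma>0$, and $\max\{-M,\overline L\}\le\delta m/2$. If $\nabla f$ is Lipschitz with constant $1/(2\beta)$, then*

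$$\log\mathbb Ee^f\le\mathbb Ef+\beta\,\mathbb E|\nabla f|^2.$$

*Proof.* For $s\in[0,1]$, the potential $U-sf$ satisfies (H). Let $\mathbb E_s$ denote expectation under the law proportional to $e^{sf}\pi$, and put $J(s)=\mathbb E_s|\nabla f|^2$. The Gaussian tails in Lemma A.2 justify differentiation in $s$. Write $w=|\nabla f(0)|$.

*Case 1: $\gamma w\le\sqrt m$.* Corollary B.2 applies for every $s$. Since $|\nabla|\nabla f|^2|\le|\nabla f|/\beta$,

$$J'(s)=\operatorname{Cov}_s(f,|\nabla f|^2)\le\sqrt{\beta J(s)}\sqrt{J(s)/\beta}=J(s).$$

Thus $J(s)\le e^sJ(0)$, and

$$\log\mathbb Ee^f-\mathbb Ef=\int_0^1(1-s)\operatorname{Var}_sf\,ds\le(e-2)\beta J(0).$$

*Case 2: $\gamma w>\sqrt m$.* Here $\gamma|\nabla(U-sf)(0)|\le2\gamma w$, so (6) gives $\mathbb E_s|X|^2\le20\gamma^2w^2$. The Lipschitz constant of $\nabla f$ is at most $1/(10\gamma)$. Hence

$$\mathbb E_s|f(X)-f(0)|\le w\,\mathbb E_s|X|+\frac{\mathbb E_s|X|^2}{20\gamma}\le6\gamma w^2,$$

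and $\sqrt{J(0)}\ge w-\sqrt{20}\,w/10\ge w/2$. Convexity of $s\mapsto\log\mathbb Ee^{sf}$ gives $\log\mathbb Ee^f\le\mathbb E_1f$. Therefore

$$\log\mathbb Ee^f-\mathbb Ef\le12\gamma w^2\le48\gamma J(0)\le\beta J(0).\qquad∎$$

*Proof of Theorem 4.1.* For $\gamma>0$, we prove the slightly stronger statement

$$\max\{-M,\overline L\}\le\delta\lambda_\gamma/16\quad\Longrightarrow\quad\pi_\gamma\text{ satisfies }\mathrm{LSI}(\delta\lambda_\gamma/128). \tag{15}$$

Normalize as in (4). Integrability follows from Lemma A.2. Define

$$Q_t\varphi(x)=\inf_y\Big\{\varphi(y)+\frac{|x-y|^2}{2t}\Big\},\qquad Q^t\varphi=-Q_t(-\varphi).$$

Fix a bounded Lipschitz $\varphi$. Put $t=4\beta$ and $f=Q^tQ_{2t}\varphi$, so that $f\ge Q_{2t}\varphi$.

The function $f+|x|^2/(2t)$ is a supremum of affine functions and is convex. Also,

$$f(x)-\frac{|x|^2}{2t}=\sup_y\Big\{Q_{2t}\varphi(y)-\frac{|y|^2}{4t}-\frac{|y-2x|^2}{4t}\Big\}$$

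is concave, because the expression in braces is jointly concave. Hence $\nabla f$ is $1/t$-Lipschitz, and Lemma C.1 applies to $f$.

Next, $Q^tf=Q^{2t}Q_{2t}\varphi\le\varphi$. Smoothness of $f$ then gives

$$\varphi(x)\ge\sup_h\big\{f(x)+\langle\nabla f(x),h\rangle-|h|^2/t\big\}=f(x)+\beta|\nabla f(x)|^2.$$

By Lemma C.1, $\log\mathbb Ee^{Q_{2t}\varphi}\le\mathbb E\varphi$. The variational formula for relative entropy now gives, for every $\mu$,

$$\mathbb E_\mu Q_{2t}\varphi-\mathbb E_\pi\varphi\le\mathrm{KL}(\mu\|\pi).$$

By Kantorovich duality, the supremum of the left side over $\varphi$ is $\mathcal W_2^2(\mu,\pi)/(4t)$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Thus

$$\mathcal W_2^2(\mu,\pi)\le16\beta\,\mathrm{KL}(\mu\|\pi). \tag{16}$$

The HWI inequality (Otto & Villani, 2000, Theorem 3) states that if $\nabla^2V\succeq-\kappa I$, then measures with finite second moment satisfy

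$$\mathrm{KL}\le\mathcal W_2\sqrt{\mathcal I}+\frac\kappa2\mathcal W_2^2.$$

It extends from $C^2$ potentials to ours by mollification, since $V$ and $\nabla V$ are then approximated uniformly. Take $\kappa=\delta m/16=1/(16\beta)$. With (16), we obtain

$$\mathrm{KL}\le4\sqrt{\beta\,\mathrm{KL}\cdot\mathcal I}+\tfrac12\mathrm{KL}.$$

So $\mathrm{KL}\le64\beta\,\mathcal I$, first for measures of finite entropy and then for all measures by truncation. This proves (15). Since $c_0=10^{-11}<\delta/128$, the theorem follows for $\gamma>0$.

For the hard posterior, note that $\lambda_\gamma\to\lambda_0$ as $\gamma\downarrow0$. Assumption 4.1 at $\gamma=0$ therefore implies the hypothesis of (15) for all small $\gamma>0$. By dominated convergence, $\pi_\gamma\to\pi_0$ in total variation. Pass to the limit in

$$\operatorname{Ent}_{\pi_\gamma}(u^2)\le\frac{256}{\delta\lambda_\gamma}\,\mathbb E_{\pi_\gamma}|\nabla u|^2,\qquad u\in C_c^\infty.\qquad∎$$

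## D CONVERGENCE ANALYSIS

We return to the original units and use the following result.

**Lemma D.1** (Vempala & Wibisono, 2019, Theorem 1). *Suppose $\pi\propto e^{-V}$ satisfies $\mathrm{LSI}(\alpha)$ and $\nabla V$ is $L_\gamma$-Lipschitz. For $0<\eta\le\alpha/(4L_\gamma^2)$, the iterates (2) satisfy*

$$\mathrm{KL}(\nu_k\|\pi)\le e^{-\alpha\eta k}\,\mathrm{KL}(\nu_0\|\pi)+8\eta dL_\gamma^2/\alpha.$$

*Proof of Theorem 4.2.* The target satisfies $\mathrm{LSI}(\alpha)$, by strong convexity if $\alpha=M$ and by Theorem 4.1 otherwise. For the Gaussian initialization,

$$\Big|\nabla\log\frac{d\nu_0}{d\pi_\gamma}(W)\Big|=|\nabla V(W)-L_\gamma(W-\widehat W)|\le|\nabla V(\widehat W)|+2L_\gamma|W-\widehat W|.$$

Hence $\mathcal I(\nu_0\|\pi_\gamma)\le2|\nabla V(\widehat W)|^2+8dL_\gamma$, and the log-Sobolev inequality gives $\mathrm{KL}(\nu_0\|\pi_\gamma)\le H_0$. Lemma D.1 and Pinsker's inequality prove the error bound. With the stated $\eta$ and $k$, each of its two terms is at most $\varepsilon^2$. ∎

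*Proof of Corollary 5.1.* The chain rule gives $L\le\|\sum_sx_sx_s^\top\|_2\le5S/N$. Since $\nabla U(0)=\sum_s\nabla\ell_s(0)x_s^\top$, we also have $|\nabla U(0)|^2\le5S^2/N$. Each of the three terms in (1) is then at most $1/N$. So $\lambda_\gamma\ge N/3$ and $L\le c_0N/3$, and Theorem 4.1 applies. For $\gamma=1/N$ and $\widehat W=0$, we have $L_\gamma/\alpha=O(1)$ and $H_0=O(d)$. Theorem 4.2 gives the iteration count. ∎

## E PROOF OF PROPOSITION 4.3

For parts 1 and 2, rescale so that $R^2+\gamma m=1$ and $\lambda=m$. When $\gamma=0$, interpret $G_0$ as the convex indicator of $\mathcal B_R$.

*Volume estimates.* A standard Gaussian matrix $\Xi$ satisfies $\mathbb E\|\Xi\|_2\le2\sqrt m$. By Markov's inequality, $\Xi/(16\sqrt m)$ lies in $\mathcal B_{1/4}$ with probability at least $1/2$. Bounding its density by its maximum gives

$$\operatorname{vol}\mathcal B_{1/4}\ge\tfrac12\Big(\frac{2\pi}{256m}\Big)^{d/2}\ge(13\sqrt m)^{-d}. \tag{17}$$

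Either $R\ge1/2$ or $\gamma\ge3/(4m)$, and in both cases $G_\gamma\le d$ on $\mathcal B_{1/2}$. Also,

$$G_\gamma\ge\frac m2\operatorname{dist}^2(X,\mathcal B_R)\ge\frac m4|X|^2-\frac d2.$$

The normalizer $\mathcal Z=\int e^{-G_\gamma}$ therefore satisfies

$$(13e\sqrt m)^{-d}\le\mathcal Z\le(6/\sqrt m)^d. \tag{18}$$

*Part 1.* For $U=0$, the target is centered and has density at most $1/\mathcal Z$. Its differential entropy is thus at least $\log\mathcal Z$. The Gaussian maximizes entropy at a given second moment, so (18) gives $\mathbb E|X|^2\ge cd/m$ for a universal $c>0$. On the other hand, $\mathrm{LSI}(a)$ gives $\mathbb E|X|^2\le d/a$. Hence $a\le m/c$.

*Part 2.* Put $\theta=1/1200$. A Frobenius ball of radius $2\theta\sqrt n$ has volume at most $(9\theta/\sqrt m)^d$. By (17), a maximal $2\theta\sqrt n$-separated subset $\{X_j\}$ of $\mathcal B_{1/4}$ has at least $10^d$ points. The open balls $\Omega_j$ of radius $\theta\sqrt n$ around these points are disjoint. Keep $9^d$ of them that do not contain the origin, and define

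$$U_j(X)=-26d\Big(1-\frac{|X-X_j|^2}{\theta^2n}\Big)_+^2.$$

Each $U_j$ is bounded, and both $U_j$ and $\nabla U_j$ vanish outside $\Omega_j$. Its gradient is Lipschitz with constant $208d/(\theta^2n)=208m/\theta^2$.

The set $X_j+\mathcal B_{\theta/2}$ lies in $\Omega_j\cap\mathcal B_{1/2}$, and on it $U_j\le-13d$. Therefore

$$\int_{\Omega_j}e^{-U_j-G_\gamma}\ge e^{12d}\Big(\frac{2\theta}{13\sqrt m}\Big)^d\ge\Big(\frac{18}{\sqrt m}\Big)^d\ge3\mathcal Z.$$

The integral outside $\Omega_j$ is at most $\mathcal Z$. So the posterior for $U_j$ gives $\Omega_j$ mass at least $3/4$, and the algorithm must output a point of $\Omega_j$ with probability at least $1/2$.

Couple the runs on $U_j$ and on $U=0$ using the same randomness. They agree until a query lands in $\Omega_j$. Hence, for each $j$, the run on $U=0$ has a query or its output in $\Omega_j$ with probability at least $1/2$. That run involves at most $k+1$ points, and the sets $\Omega_j$ are disjoint. Summing over $j$ gives $k+1\ge9^d/2$, so $k\ge2^d$.

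*Part 3.* Work in the original units. Let $E_0$ have top block $I_n$ and zeros elsewhere, and set

$$U(W)=\frac L2\operatorname{dist}^2(W,\mathbb RE_0),\qquad L=\frac{144m}{R^2}.$$

Write $W=tE_0+\Gamma$ with $\Gamma\perp E_0$. Under $\pi_0$, the density of $t$ is proportional to

$$\phi(t)=\mathbb P(\|tE_0+\Gamma\|_2\le R),\qquad \Gamma=L^{-1/2}\big(\Xi-\langle\Xi,E_0\rangle E_0/n\big).$$

Since $\mathbb E\|\Gamma\|_2\le3\sqrt{m/L}=R/4$, we have $\phi\ge1/2$ on $[-R/2,R/2]$. The function $\phi$ is even and at most one. It vanishes outside $[-R,R]$, because $|t|\le\|W\|_2$. Hence $\operatorname{Var}t\ge R^2/48$.

The function $\sqrt n\,t=\langle W,E_0\rangle/\sqrt n$ is $1$-Lipschitz and has variance at least $rR^2/48$. The Poincaré inequality implied by $\mathrm{LSI}(a)$ therefore forces $a\le48/(rR^2)$. ∎
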